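# The Sharp Rate of Spectral Pruning for Stable Analytic Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral pruning compresses a recurrent neural network (RNN) well when the eigenvalues of its hidden-state covariance decay quickly. In the existing theory this decay is only observed, and the error bounds deteriorate exponentially with the sequence length. We prove the decay. For every stable, norm-bounded RNN with an analytic cell, including LSTMs and GRUs, the $k$-th eigenvalue is at most $k^{-\log_2\log_2k+O(1)}$, whatever the width, the sequence length and the data. We then prune every such network to
$$\varepsilon^{-(2+o(1))/\log_2\log_2(1/\varepsilon)}$$
of its own neurons, with error at most $\varepsilon$ on all input sequences of all lengths. Both exponents are optimal, including their leading constants. For ReLU networks with the same norm and stability bounds, no number of neurons polynomial in $1/\varepsilon$ suffices.

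## 1 Introduction

An RNN applies the same weights at every time step. Removing a neuron therefore saves work at every step, but the resulting error is also fed back at every step. A theory of RNN pruning should explain why neurons are redundant, how many must be kept, and why the errors do not accumulate.

Suzuki et al. [15] introduced *spectral pruning*, which keeps a subset of the neurons and reconstructs the others linearly. Furuya et al. [8] carried it over to RNNs, using the time-averaged covariance $\widehat\Sigma$ of the hidden state. In their bounds, the compressed width is governed by the *degrees of freedom*
$$\widehat N(\lambda)=\mathrm{Tr}[\widehat\Sigma(\widehat\Sigma+\lambda I)^{-1}].$$
Three questions remain. First, the bounds give compression only if the eigenvalues of $\widehat\Sigma$ decay quickly, which is checked experimentally. Second, for width $m$ and length $T$, they contain a factor of the form $(c\sqrt m)^{T-2}$ [8, Theorem F.1]. Third, LSTMs are left as future work.

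In this paper, we answer all three questions for stable networks with analytic cells. Throughout, let
$$\kappa(k):=\log_2\log_2k .$$
We show that the worst-case $k$-th eigenvalue is $k^{-(1+o(1))\kappa(k)}$, and that the worst-case error of the best network with $k$ neurons is $k^{-(1/2+o(1))\kappa(k)}$. The leading constants do not depend on the activation, the input dimension, the norm bounds or the rate of forgetting.

The reason is that coordinatewise multiplication improves spectral decay. If a set lies in an ellipsoid whose axes decay like $k^{-s}$, then the products of its elements lie in an ellipsoid whose axes decay like $k^{-s-1/2}$, at the price of squaring the constant. A recurrence allows this gain to be iterated. About $\kappa(k)$ iterations are affordable at index $k$, and a binary tree of multiplications shows that no more can be gained.

Our contributions are as follows:

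- An eigenvalue bound that is independent of the width, the length and the data (Theorem 4.3).
- A pruning algorithm that preserves the architecture and its stability (Section 3), with approximation and generalization bounds independent of $m$ and $T$ (Theorems 4.5 and 4.7).
- Matching lower bounds, and a separation from ReLU networks (Theorem 5.1).

The results are asymptotic. The lower-order constants can be large, and we have not optimized them.

## 2 Related Works

The bounds of [8, 15] take the spectrum as given. They allow Lipschitz activations and need no stability, so our assumptions are stronger in these two respects. Theorem 5.1 shows that Lipschitz continuity alone cannot force any useful decay. On the other hand, we constrain only operator norms, whereas [8] constrains Frobenius norms.

In model reduction, the counterpart of spectral pruning is discrete empirical interpolation [5]. Jordanou et al. [11] applied it to echo state networks and pointed out that it can destroy stability. We select neurons with the theorem of Batson, Spielman and Srivastava [2], whose use for subset selection goes back to [4]. To retain stability, we average nested projections. This device is borrowed from the quasicentral approximate units of Arveson [1].

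Wang, Wang and Ziyin [17] study width-independent compression of analytic feedforward networks. The natural scale there is a power of $\log(1/\varepsilon)$ whose exponent grows with the input dimension. A stable RNN can depend on order $\log(1/\varepsilon)$ inputs at accuracy $\varepsilon$, so counting monomials gives at best a power of $1/\varepsilon$. Cohen and DeVore [7] proved that holomorphic maps preserve algebraic decay of Kolmogorov widths with a loss in the exponent. Our argument rests on a gain in the exponent, which comes from the coordinatewise structure.

Stable RNNs and LSTMs were studied by Miller and Hardt [13]. For generalization bounds for recurrent models, including bounds independent of the length, see [6, 10, 14]. Vardi, Shamir and Srebro [16] showed that spectral norms control the sample complexity of one-hidden-layer networks for sufficiently smooth activations, but not for ReLU. We find a related dichotomy for spectra and pruning.

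## 3 Pruning Algorithm

Let $\{(X^i_T,Y^i_T)\}_{i=1}^n$ be training sequences of length $T$. The inputs lie in a nonempty subset $\mathcal X$ of the unit ball of $\mathbb R^{d_x}$. Each of $m$ neurons has a state in $\mathbb R^p$ and a pre-activation in $\mathbb R^q$. Starting from a fixed $h_0$, the RNN $f$ computes
$$z_t=(E+W)h_{t-1}+Ux_t+b,\qquad h_t=\sigma(z_t),\qquad f_t=W^oh_t+b^o. \tag{3.1}$$
The cell $\sigma:\mathbb R^q\to\mathbb R^p$ and the internal wiring $E\in\mathbb R^{q\times p}$ act on each neuron separately. Norms are Euclidean norms and operator norms.

For $h\in(\mathbb R^p)^m$, we write $h_j$ for the state of neuron $j$ and $h_J$ for the restriction to $J\subset[m]$. The $p$ component vectors of $h$ in $\mathbb R^m$ are its *channels*. Linear maps on $\mathbb R^m$ or $\mathbb R^J$ are applied channel by channel. The matrix $W$ consists of $pq$ channel blocks $W^{\alpha\beta}\in\mathbb R^{m\times m}$.

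An Elman RNN has $p=q=1$ and $E=0$. An LSTM has $p=2$ and $q=5$: the pre-activation consists of the four gate inputs and a copy of the cell state, supplied by $E$. A GRU with the reset gate applied after the recurrent matrix has $p=1$ and $q=5$.

Let $\mathcal H\ni h_0$ and $\mathcal Z$ be the sets of states and pre-activations reached by finite input sequences. As in [8], put
$$\widehat\Sigma=\frac1{nT}\sum_{i,t}h^i_t(h^i_t)^\top,\qquad \|f\|_{n,T}^2=\frac1{nT}\sum_{i,t}\|f_t(X^i_t)\|^2,$$
and let $\widehat\mu_1\ge\widehat\mu_2\ge\cdots$ be the eigenvalues of $\widehat\Sigma$. We call $\Gamma$ a *dominating matrix* if
$$(h-h_0)(h-h_0)^\top\preceq\Gamma\qquad\text{for all }h\in\mathcal H.$$
Its eigenvalues are $\gamma_1\ge\gamma_2\ge\cdots$, extended by zeros. The algorithm takes $\Gamma$, a rank $k\ge1$, and parameters $\eta\in(0,1]$ and $L\in\mathbb N$.

**(i) Information loss.** Let $\Gamma_{>k}$ be $\Gamma$ with its $k$ leading eigenvalues set to zero. Define $\delta_k\geq 0$ and a nonnegative vector $e\in\mathbb R^m$ by
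$$\delta_k^2=\sum_{i>k}\gamma_i,\qquad e_j^2=\mathrm{Tr}[\Gamma_{>k}]_{jj}+\mathrm{Tr}[W\Gamma_{>k}W^\top]_{jj},$$
where $[\cdot]_{jj}$ is the diagonal block of neuron $j$.

**(ii) Propagation.** Partition the neurons into *types* such that
$$\|z_j-z_{j'}\|\le\eta\qquad\text{for all }z\in\mathcal Z\text{ and all }j,j'\text{ of the same type}. \tag{3.2}$$
Lemma B.1 provides such a partition with few types. For a subspace $V\subset\mathbb R^m$, let $\mathrm{cl}(V)$ be the span of the restrictions of its vectors to single types, extended by zero.

Take the span of $e$ and of the channels of $h_0$, of the columns of $U$, and of the $k$ leading eigenvectors of $\Gamma$. Apply $\mathrm{cl}$ to obtain $V_0$. Then put
$$V_{l+1}=\mathrm{cl}\Big(V_l+\sum_{\alpha,\beta}W^{\alpha\beta}V_l+\sum_{\alpha,\beta}(W^{\alpha\beta})^\top V_l\Big),\qquad \Theta=\frac1L\sum_{l=0}^{L-1}\Pi_l,$$
where $\Pi_l$ is the orthogonal projection onto $V_l$.

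**(iii) Selection.** By Theorem A.1, choose $J\subset[m]$ with $|J|\le4\dim V_L$ and weights $w_j\ge1$ such that
$$\|v\|^2\le\|v_J\|_w^2\le10\|v\|^2\quad(v\in V_L),\qquad \|y\|_w^2:=\sum_{j\in J}w_j\|y_j\|^2. \tag{3.3}$$
Let $By$ be the minimizer of $\|y-v_J\|_w$ over $v\in V_L$. The *reconstruction matrix* is $A=\Theta B\in\mathbb R^{m\times|J|}$.

**(iv) Compressed RNN.** The network $f^\sharp$ has the neurons $J$, the same $\sigma$, $E$ and $b^o$, and
$$W^\sharp=(WA)_J,\quad U^\sharp=U_J,\quad b^\sharp=b_J,\quad W^{\sharp o}=W^oA,\quad h_0^\sharp=h_{0,J}.$$

**Remark 3.1.** Step (iv) is the construction of [8], with a different choice of $J$ and $A$. Since $A$ does not mix channels, a pruned LSTM is an ordinary LSTM, and a pruned GRU is an ordinary GRU.

**Remark 3.2.** We prove that a good dominating matrix exists, but we do not claim that it can be computed efficiently. For a guarantee on the training sequences alone, one can take $\Gamma=\sum_{i,t}(h_t^i-h_0)(h_t^i-h_0)^\top$ and impose (3.2) only on the training pre-activations. The proof of Proposition 4.4 treats one trajectory at a time, so it applies to this version as well.

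## 4 Error Bounds for Compressed RNNs

Subsection 4.1 bounds the spectrum of an uncompressed network. Subsection 4.2 converts this bound into guarantees for the algorithm of Section 3.

### 4.1 Eigenvalue bound for general stable RNNs

**Assumption 4.1.** The cell $\sigma$ is real analytic, and the following hold with constants $R\ge1$, $\rho\in(0,1)$ and $K\in\mathbb N$.

**(i)** The norms of $E,W,U,W^o$ are at most $R$. Moreover, $\|h-h_0\|\le R$ for $h\in\mathcal H$, and $\|z_j\|\le R$ for $z\in\mathcal Z$ and $j\in[m]$.

**(ii)** Along every trajectory of (3.1), for all $t\ge0$, $l\ge1$ and $\theta\in[0,1]$,
$$\big\|\sigma'(z_{t+l})(E+\theta W)\cdots\sigma'(z_{t+1})(E+\theta W)\big\|\le R\rho^l .$$

**(iii)** For every $l\geq 1$ and every word in $\mathcal X^l$, the states reached by sequences ending in that word can be covered by $K$ closed balls of radius $R\rho^l$.

From now on, $C$ denotes a constant depending only on $\sigma,d_x,R,\rho,K$. It may change from line to line, and $\lesssim$ hides such a constant. In particular, $C$ does not depend on $m$, $T$, $n$ or the output dimension.

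**Remark 4.2.** For $\theta=1$, condition (ii) says that gradients vanish. For Elman RNNs, this case implies all the others. All three conditions hold with $K=1$ and a suitable $R$ if $\sigma$ is analytic and 1-Lipschitz, $\sigma(0)=0$, $h_0=0$, $\|W\|\le\rho$, and $U,W^o,b$ have bounded norms.

The assumption also permits $\|W\|>1$ and permanent memory. An example with $K=2$ is the latch $h_t=\tanh(5h_{t-1}+10x_t)$ with $h_0=1$ and $\mathcal X=\{0,\pm1\}$.

Next, consider an LSTM started at zero, with $U,W^o$ bounded in norm and $b$ bounded entrywise. Suppose that its four recurrent matrices have norm at most $\omega$, and that the external input to the candidate gate, including the bias, has norm at most $R_0$. Suppose also that the forget gates are at most $\bar f$ whenever both channels have norm at most $R_1$. If
$$(\bar f+\omega)R_1+R_0\le R_1,\qquad \bar f+\omega(R_1+6)/4<1,$$
then this convex set of states is invariant, and each factor in (ii) contracts the larger of the two channel norms. Hence Assumption 4.1 holds with $K=1$.

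**Theorem 4.3.** *Let Assumption 4.1 hold. Then there is a dominating matrix with*
$$\gamma_k\le k^{-\kappa(k)+C}\qquad(k\ge2).$$
*For every data set and every $T$, we have $\widehat\mu_{k+1}\le\gamma_k$. Uniformly over networks and data,*
$$\widehat N(\lambda)\le\lambda^{-(1+o(1))/\kappa(1/\lambda)}\qquad(\lambda\to0).$$

Thus the degrees of freedom grow more slowly than every power of $1/\lambda$. The proof linearizes the network along a periodic orbit and applies a product inequality (Lemma C.1) to the nonlinear terms. It is given in Appendix D.

### 4.2 Error bounds for pruned RNNs

We first show that the information loss is amplified only by a constant, however long the sequence.

**Proposition 4.4.** *Let Assumption 4.1 hold. There are $\eta,L$ and $\delta_*>0$, depending only on $\sigma,d_x,R,\rho,K$, with the following property. For every dominating matrix and every $k$ with $\delta_k\le\delta_*$, the algorithm returns $|J|\lesssim k$ neurons, and*
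$$\|h_t-Ah_t^\sharp\|+\|f_t-f_t^\sharp\|\lesssim\delta_k$$
*for every input sequence and every $t$.*

A single projection can make a stable network unstable. The average $\Theta$ instead switches the recurrent coupling off gradually, so that locally it acts like a scalar $\theta$ in Assumption 4.1(ii). Combining the proposition with Theorem 4.3 gives our main result.

**Theorem 4.5.** *Let Assumption 4.1 hold. For every $m^\sharp\ge C$, the network can be pruned to at most $m^\sharp$ neurons so that*
$$\sup_{t\ge1}\ \sup_{x_1,\dots,x_t\in\mathcal X}\|f_t-f_t^\sharp\|\le(m^\sharp)^{-\kappa(m^\sharp)/2+C}.$$
*In particular, $\varepsilon^{-(2+o(1))/\kappa(1/\varepsilon)}$ neurons suffice for error $\varepsilon$.*

Both statements are proved in Appendix E.

Now let the training sequences be i.i.d. For a loss $\psi$ and an output coordinate $j$, define
$$\Psi_j(f)=\mathbb E\Big[\frac1T\sum_{t=1}^T\psi(y_{t,j},f_t(X_t)_j)\Big],$$
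and let $\widehat\Psi_j(f)$ be the corresponding sample mean.

**Assumption 4.6.** The loss is $R$-Lipschitz in its second argument, $|\psi(y,0)|\le R$, and $\|W^oh_0+b^o\|\le R$.

**Theorem 4.7.** *Fix $j$ and $\tau>0$. With probability at least $1-e^{-\tau}$, every network of any width that satisfies Assumptions 4.1 and 4.6 obeys*
$$\Psi_j(f)\le\widehat\Psi_j(f)+C\frac{1+\sqrt\tau}{\sqrt n},$$
*and its compressions from Theorem 4.5 obey*
$$\Psi_j(f^\sharp)\le\widehat\Psi_j(f)+(m^\sharp)^{-\kappa(m^\sharp)/2+C}+C\frac{1+\sqrt\tau}{\sqrt n}.$$

The proof is in Appendix F. The variance term in [8, Theorem 4.8] grows like $(m^\sharp)^{5/4}$, which creates a bias-variance tradeoff. Here it does not grow with $m^\sharp$, and $n^{(1+o(1))/\kappa(n)}$ neurons already give the rate $n^{-1/2}$.

## 5 Lower Bounds

The rates above are attained by Elman RNNs with scalar inputs and an arbitrarily small contraction factor.

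**Theorem 5.1.** *Let $\sigma:\mathbb R\to\mathbb R$ be analytic, Lipschitz and not affine. Let $\mathcal X=[0,1]$ and $\rho\in(0,1)$. There are $R=R(\sigma)$ and numbers*
$$\varepsilon_k\geq k^{-(1/2+o(1))\kappa(k)}$$
*such that, for every large $k$, some Elman RNN satisfying Assumption 4.1 with $K=1$ and some data set have the following properties.*

**(a)** *$\widehat\mu_k\ge\varepsilon_k^2$.*

**(b)** *For some $W^o$ of norm at most one, $\|f-g\|_{n,T}\ge\sqrt k\,\varepsilon_k$ for every model $g$ whose output is an affine function of a $k$-dimensional state. The architecture and weights of $g$ are unrestricted.*

**(c)** *For some scalar output with $\|W^o\|\le1$, we have $\|f-g\|_{n,T}\ge\varepsilon_k$ in both of the following cases:*

- *$g$ is an affine function of $k$ hidden neurons of $f$.*
- *$g$ is an Elman RNN with activation $\sigma$, at most $\sqrt k$ neurons, and parameters bounded by $k^{\log k}$.*

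*For ReLU, there are networks with $h_0=0$, $\|W\|\le\rho$ and $\|U\|,\|b\|,\|h_t\|\le1$ for which (a)–(c) hold with $\varepsilon_k\geq k^{-1/2-o(1)}$.*

The proof is in Appendix G. In the analytic case the initial state is a constant vector. It can be taken to be zero if $\sigma(0)=0$ and $\sigma'(0)\sigma''(0)\ne0$, as for GELU and SiLU.

Parts (a) and (b) show that the leading constants in Theorems 4.3 and 4.5 cannot be improved, even by training a new network. Part (b) uses many outputs. The first case of (c) shows that the same obstruction applies to the output information loss of [8] with a single output.

For ReLU, the trivial bound $\widehat\mu_k\le\mathrm{Tr}\,\widehat\Sigma/k$ is essentially attained, and the error with $k$ neurons can be $k^{-o(1)}$. The rapid decay observed for ReLU networks in [8] therefore cannot be deduced from norm bounds and stability alone.

## Future Work

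For a single output and freely redesigned networks, Theorems 4.5 and 5.1(c) leave a factor of two in the exponent. It would be interesting to close this gap. It is also open whether a good dominating matrix can be computed efficiently from the weights, and what the rate becomes when stability holds only on average over the inputs.

# Appendix

## A Review of Known Results

For a matrix $M$ with singular values $\varsigma_i$, put $[M]_s=(\sum_i\varsigma_i^{1/s})^s$ for $s>0$, and $[M]_0=\|M\|$. Thus $[M]_{1/2}$ is the Frobenius norm. We use the following standard facts [3, 12]:
$$[MM']_{s+s'}\le[M]_s[M']_{s'},\qquad[M\otimes M']_s=[M]_s[M']_s, \tag{A.1}$$
$$[(M_1,\dots,M_r)]_s^{1/s}\le\sum_i[M_i]_s^{1/s}\qquad(s\ge1/2). \tag{A.2}$$
Inequality (A.2) is the subadditivity of $X\mapsto\mathrm{Tr}\,X^{1/(2s)}$ on positive semidefinite matrices. By transposition, it also holds for vertical concatenation.

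**Theorem A.1** ([2, Theorem 3.1]). *For every subspace $V\subset\mathbb R^m$ there are $w'_j\ge0$, at most $4\dim V$ of them nonzero, such that $\|v\|^2\le\sum_jw'_jv_j^2\le9\|v\|^2$ for all $v\in V$.*

Adding one to each nonzero weight gives (3.3).

Finally, let $\mathcal G$ be a class of functions bounded by $c$, with covering numbers $\mathcal N(\varepsilon)$ in the supremum norm. Dudley's bound and McDiarmid's inequality [9] give an absolute constant $c'$ such that, for i.i.d. samples $\xi_i$, with probability at least $1-e^{-\tau}$,
$$\sup_{g\in\mathcal G}\Big(\mathbb Eg-\frac1n\sum_{i=1}^n g(\xi_i)\Big)\le\frac{c'}{\sqrt n}\Big(\int_0^c\sqrt{\log 2\mathcal N(\varepsilon)}\,d\varepsilon+c\sqrt\tau\Big). \tag{A.3}$$

## B Consequences of Assumption 4.1

Fix $x_*\in\mathcal X$. A constant $C_\eta$ may also depend on $\eta$.

**Lemma B.1.**

**(a)** *For every $\eta>0$, the set $\mathcal Z$ contains an $\eta$-net of size at most $C_\eta$. There is a partition satisfying (3.2) with at most $C_\eta$ types.*

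**(b)** *With constant input $x_*$, the recurrence has a periodic orbit $(h_t^*,z_t^*)$ of period at most $K$. It satisfies $\|h_t^*-h_0\|\le R$, $\|z^*_{t,j}\|\le R$, and the bound in Assumption 4.1(ii).*

*Proof.* (a) Given $\eta'>0$, choose $l$ with $R\rho^l\le\eta'$. The cell is Lipschitz on the ball of radius $R$. Hence rounding the last $l$ inputs to a sufficiently fine finite net in $\mathcal X$ changes the final state by at most $\eta'$. For shorter sequences, round all the inputs.

By Assumption 4.1(iii), $\mathcal H$ is covered by $C_{\eta'}$ balls of radius $2\eta'$. Since $\mathcal Z=(E+W)\mathcal H+U\mathcal X+b$, the first claim follows.

Now take an $\eta/3$-net $z^1,\dots,z^I$ of $\mathcal Z$. Divide the ball of radius $R$ in $\mathbb R^q$ into at most $C_\eta$ cells of diameter at most $\eta/3$. Define the type of $j$ as the list of cells containing $z^1_j,\dots,z^I_j$. The triangle inequality gives (3.2).

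(b) The trajectory with constant input $x_*$ is bounded. Its set of limit points is nonempty and is mapped into itself by the update. For every $l$, this set is covered by $K$ balls of radius $R\rho^l$, so it has at most $K$ points. It therefore contains a periodic orbit. The bounds pass to the limit by continuity. ∎

## C Enclosing Ellipsoids and Coordinatewise Products

Let $\mathbb B$ denote a Euclidean unit ball of any dimension. For a bounded set $S$ in a Euclidean space and an integer $\nu\ge2$, define
$$|S|_\nu=\inf\{[M]_{(\nu-1)/2}:S\subset M\mathbb B\}.$$

The inclusion $S\subset M\mathbb B$ is equivalent to $uu^\top\preceq MM^\top$ for all $u\in S$. By compactness of bounded sets of matrices $MM^\top$, the quantity $|\cdot|_\nu$ is continuous along increasing unions.

Clearly $|HS|_\nu\le\|H\||S|_\nu$ for a linear map $H$. A subset of the ball of radius $a$ in a $d$-dimensional subspace has $|S|_\nu\le ad^{(\nu-1)/2}$. We write $\odot$ for the coordinatewise product.

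**Lemma C.1.**

**(a)** *The quantity $|S|_\nu^{2/\nu}$ is subadditive under finite Minkowski sums and finite unions.*

**(b)** *If $c_i=\sup_{u\in S}|u_i|$, then $\|c\|\le|S|_2$ and $|S|_\nu\le(\sum_ic_i^{2/\nu})^{\nu/2}$.*

**(c)** *For $S_1,\dots,S_r\subset\mathbb R^m$,*
$$|S_1\odot\cdots\odot S_r|_{\nu+r-1}\le\prod_{i=1}^r|S_i|_\nu .$$

*Proof.* Put $s=(\nu-1)/2$.

(a) Suppose $S_i\subset M_i\mathbb B$ with $a_i=[M_i]_s>0$. Let $\Lambda=\sum_ia_i^{2/\nu}$ and $\omega_i^2=a_i^{2/\nu}/\Lambda$. Since $\sum_i\omega_i^2=1$, the sum and the union both lie in $M\mathbb B$, where $M=(M_1/\omega_1,M_2/\omega_2,\dots)$. By (A.2),
$$[M]_s^{1/s}\le\sum_i(a_i/\omega_i)^{1/s}=\Lambda^{\nu/(\nu-1)}.$$
Hence $[M]_s^{2/\nu}\le\Lambda$.

(b) If $S\subset M\mathbb B$, then $c_i$ is at most the norm of the $i$-th row of $M$. This gives the first inequality. For the second, $S$ lies in a box, which is a sum of segments, so (a) applies.

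(c) Suppose $S_i\subset M_i\mathbb B$. By the singular value decomposition, we may take $M_i=O_i\Lambda_i$, where $O_i$ has orthonormal columns and $\Lambda_i$ is positive and diagonal. Write $M_i=M_i'M_i''$ with
$$M_i'=O_i\Lambda_i^{1/(2s)},\qquad M_i''=\Lambda_i^{1-1/(2s)}.$$
Then $[M_i']_{1/2}[M_i'']_{s-1/2}=[M_i]_s$.

Let the $j$-th row of $H$ be the Kronecker product of the $j$-th rows of $M_1',\dots,M_r'$. We have
$$M_1v_1\odot\cdots\odot M_rv_r=H\,(M_1''\otimes\cdots\otimes M_r'')\,(v_1\otimes\cdots\otimes v_r),$$
and the last vector lies in $\mathbb B$ whenever all $v_i$ do. Apply (A.2) to the rows of $H$, followed by Hölder's inequality:
$$[H]_{r/2}^{2/r}\le\sum_j\prod_i\|(M_i')_{j,:}\|^{2/r}\le\prod_i[M_i']_{1/2}^{2/r}.$$
By (A.1),
$$[H(M_1''\otimes\cdots\otimes M_r'')]_{s+(r-1)/2}\le\prod_i[M_i]_s .$$
This proves (c). ∎

## D Proof of Theorem 4.3

The theorem follows from the next statement.

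**Theorem D.1.** *Let Assumption 4.1 hold, and let $S=\mathcal H-h_0$. Then $|S|_\nu\le\exp(C2^\nu)$ for every $\nu\ge2$.*

*Proof.* **Step 1: linearization.** Take the orbit from Lemma B.1(b), and define
$$G_t=\sigma'(z_t^*)(E+W),\qquad Z_t=\mathcal Z-z_t^*,$$
$$Q_t(\zeta)=\sigma(z_t^*+\zeta)-\sigma(z_t^*)-\sigma'(z_t^*)\zeta .$$
These objects are periodic in $t$, with period at most $K$. Put
$$a_\nu=1+|S|_\nu,\qquad c_\nu=\max_t|Q_t(Z_t)|_\nu .$$
Both are finite because $m$ is finite. Since
$$Z_t=(E+W)S+(E+W)(h_0-h^*_{t-1})+U(\mathcal X-x_*),$$
the elements of $Z_t$ have norm at most $C$, and Lemma C.1(a) gives
$$|Z_t|_\nu\le C^\nu a_\nu . \tag{D.1}$$

Along a trajectory, put $g_0=h_0-h_0^*$ and
$$g_t=\sigma'(z_t^*)U(x_t-x_*)+Q_t(z_t-z_t^*)\qquad(t\geq1).$$
Then $h_t-h_t^*=G_t(h_{t-1}-h^*_{t-1})+g_t$, so
$$h_t-h_0=(h_t^*-h_0)+\sum_{l=0}^tG_t\cdots G_{t-l+1}\,g_{t-l}.$$
The set $\mathcal G$ of all possible vectors $g_t$ satisfies $|\mathcal G|_\nu\le C^\nu(1+c_\nu)$. For each $l$, the matrix product above takes at most $K$ values, each of norm at most $R\rho^l$. Lemma C.1(a) and continuity along increasing unions give
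$$|S|_\nu^{2/\nu}\le KR^{2/\nu}+K\sum_{l\ge0}(R\rho^l)^{2/\nu}|\mathcal G|_\nu^{2/\nu}.$$
As $\sum_l\rho^{2l/\nu}\le\nu/(1-\rho)$, we obtain
$$a_\nu\le(C\nu)^\nu(1+c_\nu). \tag{D.2}$$

**Step 2: the case $\nu=2$.** Fix $t$, and put $\bar e_j=\sup_{\zeta\in Z_t}\|\zeta_j\|$. Lemma C.1(b) and (D.1) give $\|\bar e\|\le Ca_2$.

Let $\eta>0$. By Lemma B.1(a), every $\zeta\in Z_t$ can be written as $v+u$, where $v$ lies in a fixed subset of $Z_t$ of size at most $C_\eta$, and $\|u\|\le\eta$. Taylor's formula gives
$$Q_t(\zeta)=Q_t(v)+\big(\sigma'(z_t^*+v)-\sigma'(z_t^*)\big)u+\varrho,$$
$$\|\varrho_j\|\le C\|u_j\|^2\le2C\bar e_j\|u_j\|.$$
The first term has norm at most $C$. The matrix in the second term is block diagonal, with Frobenius norm at most $C\|v\|\le C$. The sum of these two terms therefore ranges over a set with $|\cdot|_2\le C_\eta$.

The remainder $\varrho$ lies in the single ellipsoid $C\eta\,\mathrm{diag}(\bar e)\mathbb B$, which does not depend on $v$. Thus $c_2\le C_\eta+C\eta a_2$. By (D.2),
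$$a_2\le C_\eta+C\eta a_2,$$
where $C$ does not depend on $\eta$. Choosing $C\eta\le1/2$ gives $a_2\le C$. In particular, $\|\bar e\|\le C$.

**Step 3: induction.** Let $\nu\ge3$. By analyticity and compactness, the partial derivatives of $\sigma$ of order $r\geq1$ are bounded by $C^rr!$ on the ball of radius $R$. Expand $Q_t$ to order $\nu-1$.

For each $2\le r\le\nu-1$, each output channel contains $q^r$ terms of degree $r$. Each term is a diagonal matrix of norm at most $C^r$, applied to a coordinatewise product of $r$ channels of $\zeta$. By Lemma C.1(c) and (D.1), it ranges over a set with
$$|\cdot|_\nu\le C^r\big(C^\nu a_{\nu-r+1}\big)^r .$$
The remainder at neuron $j$ is at most $C^\nu\bar e_j^{\,\nu}$. By Lemma C.1(b) and Step 2, it ranges over a set with $|\cdot|_\nu\le C^\nu$.

There are at most $p\nu q^\nu$ terms in all. Lemma C.1(a) and (D.2) yield
$$a_\nu\le C^{\nu^2}\max_{2\le r\le\nu-1}a_{\nu-r+1}^{\,r}.$$
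Let $\beta_\nu=\max_{2\le i\le\nu}2^{-i}\log a_i\geq0$. Since $r2^{\nu-r+1}\le2^\nu$ for $r\ge2$, we have
$$\beta_\nu\le\beta_{\nu-1}+\nu^22^{-\nu}\log C .$$
The increments are summable, so $\beta_\nu\le C$ for all $\nu$. ∎

*Proof of Theorem 4.3.* Work in the span of $S$. Orthogonal projection onto this span does not increase $[M]_s$. For each $\nu$, there is therefore a dominating matrix $\Gamma_\nu$, invertible on this span, whose $k$-th eigenvalue is at most $a_\nu^2k^{-(\nu-1)}$. Define
$$\Gamma^{-1}=\sum_{\nu=2}^{pm+1}2^{1-\nu}\Gamma_\nu^{-1},$$
and extend $\Gamma$ by zero on the orthogonal complement.

For $u\in S$ we have $u^\top\Gamma^{-1}u\le1$, so $\Gamma$ is dominating. Moreover, $\Gamma\preceq2^{\nu-1}\Gamma_\nu$, which gives
$$\gamma_k\le\exp(C2^\nu)\,k^{-(\nu-1)}.$$
For $16\le k\le pm$, take $\nu=\lfloor\kappa(k)\rfloor$, so that $2^\nu\le\log_2k$. For $2\le k<16$, take $\nu=2$. In both cases $\gamma_k\le k^{-\kappa(k)+C}$. Summing gives
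$$\delta_k^2\le k^{-\kappa(k)+C}\qquad(k\ge C). \tag{D.3}$$

On vectors orthogonal to $h_0$, the quadratic form of $\widehat\Sigma$ is at most that of $\Gamma$. The min-max principle gives $\widehat\mu_{k+1}\le\gamma_k$. Consequently,
$$\widehat N(\lambda)\le k+1+\delta_k^2/\lambda .$$
For any fixed $c>1$, take $k=\lceil\lambda^{-c/\kappa(1/\lambda)}\rceil$. Then $\kappa(k)/\kappa(1/\lambda)\to1$, so (D.3) gives $\delta_k^2\le\lambda$ for small $\lambda$. ∎

## E Proofs of Proposition 4.4 and Theorem 4.5

Fix $\ell$ with $R\rho^\ell\le0.01$. Until $\eta$ and $L$ are fixed, the constants $C$ do not depend on them.

The definition of $B$ and (3.3) give $Bv_J=v$ for $v\in V_L$, and $\|By\|\le\|y\|_w$. Also, $\|\Theta\|\le1$, the range of $\Theta$ is $V_{L-1}$, and $\Theta$ is the identity on $V_0$. In particular, $WAy$ has its channels in $V_L$. It follows that
$$Av_J=v\ \ (v\in V_0),\qquad\|Ay\|\le\|y\|_w,\qquad\|W^\sharp y\|_w\le\sqrt{10}R\|y\|_w. \tag{E.1}$$

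For $h\in\mathcal H$, let $r$ be the component of $h-h_0$ orthogonal to the $k$ leading eigenvectors of $\Gamma$. Then $rr^\top\preceq\Gamma_{>k}$, so
$$\|r_j\|\le e_j,\qquad \|(Wr)_j\|\le e_j.$$
Since $e\in V_0$, we have $\|e_J\|_w\le\sqrt{10}\|e\|\le C\delta_k$. The channels of $h-r$ lie in $V_0$, so $Ah_J-h=Ar_J-r$. Hence
$$\|Ah_J-h\|\le C\delta_k,\qquad\|W^\sharp h_J-(Wh)_J\|_w\le C\delta_k. \tag{E.2}$$
The same decomposition gives
$$\|(h-h_0)_J\|_w\le C(1+\delta_k). \tag{E.3}$$

Fix a trajectory of the original network, and choose one representative of each type. Let $D_t$ be block diagonal, with $j$-th block $\sigma'(z_{t,j'})$, where $j'$ represents the type of $j$. By (3.2),
$$\|D_t-\sigma'(z_t)\|\le C\eta.$$
We also write $D_t$ for its restriction to $J$. Put $F=E+W^\sharp$.

**Lemma E.1.** *If $\eta$ is sufficiently small and $L$ is sufficiently large, then for every $t$ the product $D_{t+\ell}F\cdots D_{t+1}F$ has operator norm at most $1/4$ with respect to $\|\cdot\|_w$.*

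*Proof.* For a scalar or an $m\times m$ matrix $X$, put
$$\Phi(X)=D_{t+\ell}(E+WX)\cdots D_{t+1}(E+WX).$$
By Assumption 4.1(ii), $\|\Phi(\theta)\|\le0.02$ for all $\theta\in[0,1]$ when $\eta$ is small.

We first bound $\Phi(\Theta)$. Decompose each channel into the orthogonal layers
$$Y_0=V_0,\qquad Y_l=V_l\cap V_{l-1}^\perp\ \ (0<l<L),\qquad Y_L=V_{L-1}^\perp .$$
On $Y_l$, the matrix $\Theta$ is the scalar $1-l/L$. Restriction to a type is symmetric and preserves each $V_l$, so it preserves each layer. The same is therefore true of $D_s$ and $E$. Both $W^{\alpha\beta}$ and its transpose map $V_l$ into $V_{l+1}$, so $W$ changes the layer index by at most one.

Group the layers into consecutive groups of $\ell$, the last possibly shorter. Let $P_a$ project onto the group starting at layer $a\ell$, and put $\theta_a=1-a\ell/L$. A vector in this group stays within $2\ell$ layers of $a\ell$ under all partial products of $\Phi(\Theta)$. On those layers, $\|\Theta-\theta_aI\|\le2\ell/L$. Replacing the factors one at a time gives
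$$\|\Phi(\Theta)P_a\|\le\|\Phi(\theta_a)\|+C/L\le0.03$$
for large $L$. Each group receives contributions from at most three groups. By Cauchy–Schwarz,
$$\|\Phi(\Theta)u\|^2\le3\sum_a\|\Phi(\Theta)P_au\|^2\le3(0.03)^2\|u\|^2 .$$

Now write $\mathbb R^J=Y\oplus Y^\perp$, where $Y=\{v_J:v\in V_L\}$ and orthogonality refers to the weights $w$. Restriction to a type is self-adjoint for this inner product and preserves $Y$. Hence $D_s$ and $E$ preserve both summands.

If $v$ has its channels in $V_L$, then so does $(E+W\Theta)v$, and $Fv_J=((E+W\Theta)v)_J$. The product in the lemma thus maps $v_J$ to $(\Phi(\Theta)v)_J$. By (3.3), its norm on this summand is at most $0.03\sqrt{30}<1/4$.

On $Y^\perp$ we have $B=0$. There the product is a restriction of the block diagonal matrix $\Phi(0)$, whose blocks have norm at most $0.02$. The two summands are orthogonal and invariant, so the lemma follows. ∎

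**Lemma E.2.** *There are choices of $\eta,L$ and $\delta_*>0$ with the following property. Let $\delta_k\le\delta\le\delta_*$. Suppose that $\|h_0'-h_{0,J}\|_w\le\delta$ and*
$$\|h_t'-\sigma(Fh'_{t-1}+U_Jx_t+b_J)\|_w\le\delta\qquad(t\ge1).$$
*Then $\|h_t'-h_{t,J}\|_w\le C\delta$ for all $t$.*

*Proof.* Put $y_t=h_t'-h_{t,J}$ and $\zeta_t=Fh'_{t-1}+U_Jx_t+b_J-z_{t,J}$. By (E.2),
$$\|\zeta_t-Fy_{t-1}\|_w\le C\delta .$$
Suppose that $\|\zeta_t\|_w\le\eta$. Since $w_j\ge1$, every $\|\zeta_{t,j}\|$ is at most $\eta$. Taylor's formula at each neuron, together with (E.1), gives
$$\|y_t-D_tFy_{t-1}\|_w\le C\eta\|y_{t-1}\|_w+C\delta .$$
By Lemma E.1 and (E.1), a product of $l$ consecutive matrices $D_sF$ has norm at most $C4^{-l/\ell}$. Summing the linear recurrence, we obtain
$$\|y_t\|_w\le C_1\Big(\eta\max_{s<t}\|y_s\|_w+\delta\Big)$$
as long as $\|\zeta_s\|_w\le\eta$ for all $s\le t$. Here $C_1\ge1$ does not depend on $\eta$ or $L$.

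Fix $\eta\le1/(2C_1)$ and $L$ as in Lemma E.1. If $\|y_s\|_w\le2C_1\delta$ for all $s<t$, then $\|\zeta_s\|_w\le C\delta\le\eta$ for all $s\le t$, provided $\delta_*$ is small. The last display then gives $\|y_t\|_w\le2C_1\delta$. Induction completes the proof. ∎

*Proof of Proposition 4.4.* Lemma B.1(a) gives
$$|J|\le4\,C_\eta^{L+1}(1+2pq)^L(1+p+qd_x+pk)\le Ck .$$
Apply Lemma E.2 with $h_t'=h_t^\sharp$ and $\delta=\delta_k$. By (E.1) and (E.2),
$$\|Ah_t^\sharp-h_t\|\le\|h_t^\sharp-h_{t,J}\|_w+\|Ah_{t,J}-h_t\|\le C\delta_k .$$
Multiplying by $W^o$ bounds the output error. ∎

*Proof of Theorem 4.5.* Write the width bound above as $|J|\le C_0k$. Use the dominating matrix of Theorem 4.3 and $k=\lfloor m^\sharp/C_0\rfloor$. For large $m^\sharp$, (D.3) gives $\delta_k\le\delta_*$, and we have
$$\kappa(k)\ge\kappa(m^\sharp)-1,\qquad (2C_0)^{\kappa(m^\sharp)}\le m^\sharp.$$
Proposition 4.4 and (D.3) now give the error bound. For any fixed $c>2$ and small $\varepsilon$, this bound is at most $\varepsilon$ at $m^\sharp=\lceil\varepsilon^{-c/\kappa(1/\varepsilon)}\rceil$. ∎

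## F Proof of Theorem 4.7

It suffices to consider scalar outputs. Let $\mathcal N(\varepsilon)$ be the covering number of the class of all networks satisfying Assumptions 4.1 and 4.6, in the supremum norm over all finite input sequences.

**Lemma F.1.** *As $\varepsilon\to0$, we have $\log\mathcal N(\varepsilon)\le\varepsilon^{-o(1)}$.*

*Proof.* Fix a large $k$, and let $\delta=k^{-\kappa(k)/2+C}$ be the bound on $\delta_k$ from (D.3). Prune each network at rank $k$.

The weights $w_j$ need not be bounded, so we change coordinates. Let $z^0$ be the first pre-activation under the input $x_*$. Put
$$\omega_j=w_j^{-1/2}\in(0,1],\qquad u_{t,j}=\big(h^\sharp_{t,j}-\sigma(z_j^0)\big)/\omega_j .$$
Lemma E.2 and (E.3) give $\|u_t\|\le C$ for all $t\geq0$. Since $Ah_{0,J}=h_0$, the pruned network becomes
$$u_t=\tilde\sigma\big(\tilde F(u_{t-1}-u_0)+\tilde U(x_t-x_*)\big),\qquad f_t^\sharp=f_0+\tilde c^\top(u_t-u_0).$$
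Here $f_0=W^oh_0+b^o$, the maps $\tilde F,\tilde U,\tilde c^\top$ are $F,U_J,W^oA$ in the new coordinates, and
$$\tilde\sigma_j(v)=\int_0^1\sigma'(z_j^0+s\omega_jv)\,v\,ds .$$
The norms of $\tilde F$ and $\tilde c$ are at most $C$ by (E.1). The same holds for $\tilde U$ by (3.3), since the channels of the columns of $U$ lie in $V_0$.

The network is thus described by the list $(\tilde F,\tilde U,\tilde c,u_0,f_0,z^0_J,\omega)$ of at most $Ck^2$ numbers, each bounded by $C$. The function $\tilde\sigma_j(v)$ is jointly Lipschitz in $(z_j^0,\omega_j,v)$ on bounded sets, including at $\omega_j=0$.

Suppose two networks have the same $|J|$ and parameter lists within Euclidean distance $\delta$. Their update maps differ by at most $C\delta$ on $\{\|u\|\le C\}$. After undoing the coordinate change of the first network, a trajectory of the second satisfies the hypotheses of Lemma E.2 for the first, with $C\delta$ in place of $\delta$. The two pruned outputs therefore differ by at most $C\delta$ at all times. By Proposition 4.4, so do the two original outputs.

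A grid in parameter space gives
$$\log\mathcal N(C\delta)\le Ck^2\log(Ck/\delta).$$
We can achieve $C\delta\le\varepsilon$ with $k=\varepsilon^{-o(1)}$, which proves the lemma. ∎

The functions $\frac1T\sum_t\psi(y_t,f_t(X_t))$ are bounded by $C$. They depend on $f$ in an $R$-Lipschitz way in the supremum norm, for every $T$. By Lemma F.1, their entropy integral is at most $C$, so (A.3) gives the first inequality of Theorem 4.7. The second follows from the first, Theorem 4.5 and the Lipschitz property of $\psi$. ∎

## G Proof of Theorem 5.1

**Step 1: normalization.** In the analytic case, choose $b_0$ with $\sigma'(b_0)\sigma''(b_0)\ne0$, and put $\varphi(z)=\sigma(b_0+z)-\sigma(b_0)$. For ReLU, put $b_0=0$ and $\varphi=\sigma$. We construct a network
$$u_t=\varphi(Wu_{t-1}+Ux_t+b'),\qquad u_0=0,$$
with $\|W\|\le2\omega$ and $\|U\|,\|b'\|\le\omega$. The substitution $h_t=u_t+\sigma(b_0)\mathbf 1$ turns it into an Elman RNN with activation $\sigma$.

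Choose $\omega>0$ with $4\omega\max\{1,\mathrm{Lip}\,\sigma\}\le\rho$. In the analytic case, also require that $\varphi'$ and $\varphi''$ do not vanish on $[-2\omega,2\omega]$. The update is then a $\rho$-contraction and preserves the unit ball. In the analytic case, Assumption 4.1 therefore holds with $K=1$ and $R=|b_0|+2$.

Below, $c\in(0,1)$ depends only on $\varphi$ and $\omega$.

**Step 2: three kinds of blocks.** Let $D\ge2$ be a power of two, and restrict the data to the points $\xi_i=i/D$, $1\le i\le D$. Let $\chi(\xi_i)\in\{\pm1\}^D$ be the rows of a Hadamard matrix.

The neurons are arranged in blocks. Each block has a *register*, which is the image of its state under a linear map of norm at most one. A register has *amplitude* $a>0$ if, after an initial transient, it equals $a$ times a vector of signs. Necessarily $a\le1$.

*Input block.* The vectors $(\varphi(\alpha\xi_i+\beta))_i$ with $|\alpha|,|\beta|\le\omega/\sqrt D$ span $\mathbb R^D$. For ReLU, hinges at $0,\xi_1,\dots,\xi_{D-1}$ give a triangular basis. In the analytic case, suppose $\lambda$ is orthogonal to all these vectors. Differentiating $r$ times at $\alpha=0$ gives
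$$\varphi^{(r)}(\beta)\sum_i\lambda_i\xi_i^r=0\qquad(r\ge0).$$
A Lipschitz function that is not affine is not a polynomial, so no $\varphi^{(r)}$ vanishes on an interval. The Vandermonde determinant gives $\lambda=0$.

Hence $D$ neurons provide a register $a_0\chi(x_t)$ for some $a_0=a_0(D)>0$. Only these neurons receive $U$ and $b'$.

*Delay block.* Given a register $as$, use two neurons for each coordinate $i$, with pre-activations $\pm\omega as_i/2$. Half their difference is
$$\tfrac12 s_i\big(\varphi(\omega a/2)-\varphi(-\omega a/2)\big).$$
After a fixed change of sign if necessary, this reproduces $s$ one step later with amplitude at least $ca$.

*Product block.* Given registers $as$ and $a's'$ of length $N'$, put $\theta=\omega a/(2\sqrt{N'})$ and $\theta'=\omega a'/(2\sqrt{N'})$. For each pair $(i,j)$, use four neurons and the register coordinate
$$\frac14\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\,\varphi(\epsilon\theta s_i+\epsilon'\theta's'_j)=\frac{\Delta}{4}\,s_is_j' .$$
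In the analytic case, $\Delta=\int_{-\theta}^\theta\int_{-\theta'}^{\theta'}\varphi''(y+y')\,dy'\,dy$. For ReLU, $\Delta=2\min\{\theta,\theta'\}$. After a fixed change of sign if necessary, the block produces $s\otimes s'$ one step later, with amplitude at least
$$\frac{c\,aa'}{N'}\ \ \text{(analytic)},\qquad\frac{c\min\{a,a'\}}{\sqrt{N'}}\ \ \text{(ReLU)}.$$

In both the delay and product blocks, distinct coordinates of an incoming register feed disjoint sets of neurons. The weights from each incoming register therefore have norm at most $\omega$.

**Step 3: the tree.** Level $0$ is the input register. To form level $i+1$, pass level $i$ through $2^i$ delay blocks, and multiply the result by the undelayed level $i$. By induction, for $t\ge i+2^i$, level $i$ equals
$$a_i\,\chi(x_{t-i})\otimes\chi(x_{t-i-1})\otimes\cdots\otimes\chi(x_{t-i-2^i+1}),$$
and has length $N_i=D^{2^i}$. Each register feeds at most two blocks, and each block reads at most two registers. Hence $\|W\|\le2\omega$.

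Stop at level $\ell\ge1$, and write $N=N_\ell$ and $a=a_\ell$. The total width satisfies
$$m=D+\sum_{i<\ell}(2^{i+1}N_i+4N_i^2)\le13N .$$

In the analytic case, $a_{i+1}\ge c^{2^i+1}a_i^2/N_i$. Thus $2^{-i}\log(1/a_i)$ increases by at most $\frac12\log D+\log(1/c)$ at each level. Since $\ell\le\kappa(N)$,
$$\frac{\log(1/a)}{\log N}\le\frac{\log(1/a_0)}{\log D}+\kappa(N)\Big(\frac12+\frac{\log(1/c)}{\log D}\Big). \tag{G.1}$$
For ReLU, $a_{i+1}\ge c^{2^i+1}a_i/\sqrt{N_i}$ and $\prod_{i<\ell}N_i=N/D$. Therefore
$$a\ge a_0\,N^{-1/2-2\log(1/c)/\log D}. \tag{G.2}$$

Fix an integer $v_0$, and allow $D=2^v$ with $v_0\le v\le2v_0$. Consecutive possible values of $\log_2N=v2^\ell$ have ratio at most $1+1/v_0$. For large $k$, we can thus arrange
$$k\log^4k\le N\le(k\log^4k)^{1+1/v_0}.$$
Only finitely many values of $a_0$ occur for each $v_0$. Letting $v_0\to\infty$ sufficiently slowly with $k$, (G.1) and (G.2) give
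$$a\ge k^{-(1/2+o(1))\kappa(k)}\ \ \text{(analytic)},\qquad a\ge k^{-1/2-o(1)}\ \ \text{(ReLU)}.$$
Set $\varepsilon_k=a/6$.

**Step 4: conclusions.** Let $T=2(\ell+2^\ell)=O(\log k)$, and let the data consist of all words in $\{\xi_1,\dots,\xi_D\}^T$. Write the final register as $Ou_t$, where $\|O\|\le1$. The rows of $O$ sum to zero, so $Ou_t=Oh_t$.

Let $\|\cdot\|_*$ be the empirical norm averaged only over $t\ge\ell+2^\ell$. Then $\|\cdot\|_{n,T}^2\ge\frac12\|\cdot\|_*^2$. At each of these times, the second-moment matrix of $Oh_t$ is $a^2I_N$, by the orthogonality of Hadamard matrices.

(a) We have $O\widehat\Sigma O^\top\succeq\frac12a^2I_N$. Hence $\widehat\mu_k\ge\widehat\mu_N\ge a^2/2$.

(b) Take $W^o=O$ and $b^o=0$. The outputs of $g$ lie in a subspace of dimension at most $k+1$, so
$$\|f-g\|_{n,T}^2\ge\tfrac12(N-k-1)a^2\ge k\varepsilon_k^2 .$$

(c) The scalar outputs $y^\top Oh_t$ with $\|y\|\le1$ form an $N$-dimensional ball of radius $a$ in the norm $\|\cdot\|_*$. By volume, covering it requires at least $2^N$ balls of radius $a/2$. Any competitor within $a/4$ of this ball has norm at most $2a$.

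Competitors of the first kind lie in at most $m^k$ subspaces of dimension at most $k+1$. Those of norm at most $2a$ are therefore covered by $m^k17^{k+1}$ balls of radius $a/4$.

Competitors of the second kind have $O(k)$ parameters, including the initial state, each bounded by $\exp(\log^2k)$. Iterating the Lipschitz bound on $\sigma$ over $T=O(\log k)$ steps shows that their outputs are $\exp(O(\log^3k))$-Lipschitz in the parameters. Since $\log(1/a)\le\log^2k$ for large $k$, these outputs are covered by $\exp(O(k\log^3k))$ balls of radius $a/4$.

As $N\ge k\log^4k$, the two covers together contain fewer than $2^N$ balls. Some scalar output is therefore farther than $a/4$ from every competitor in $\|\cdot\|_*$. Its distance in $\|\cdot\|_{n,T}$ is at least $a/(4\sqrt2)\ge\varepsilon_k$. ∎
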